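# Almost-Orthogonal Projectors for Image Reconstruction: From Convex to Arbitrary Connected Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Jin, Nguyen, McCann, and Unser justify the use of a convolutional neural network (CNN) in projected gradient descent through a local angle condition on the projector, designed to accommodate non-convex priors. A CNN is continuous, and it can be expected to meet such a condition only approximately. We ask which sets can be the range of a continuous projector that meets it up to an angular tolerance σ.

For σ = 0, the range is convex. For an L-Lipschitz projector, it is convex up to a relative error 2√(σL), in every dimension. Our main result is that, without a bound on L, only connectedness survives. For every σ > 0, every compact connected set, padded with free coordinates, is a Hausdorff limit of such ranges. In ℝᴺ, a tolerance of 3/N already permits a fixed amount of non-convexity. The proof is a convex-integration scheme that spends one new coordinate on each scale.

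## I. Introduction

A common way to inject prior knowledge into a reconstruction is to alternate a gradient step on the data-fidelity term with a projection onto a set $\mathcal S$ of plausible images. The projectors used in this projected gradient descent (PGD) are of three kinds.

*1) Orthogonal Projectors onto Convex Sets:* These are continuous, and the fixed points of PGD are global minimizers. However, realistic sets of images are not convex.

*2) Orthogonal Projectors onto Non-Convex Sets:* Hard thresholding is the standard example. For finite unions of closed convex sets, the fixed points are local minimizers [1, Props. 1 and 3], but the projector has jumps.

*3) Learned Projectors:* These are networks trained to be idempotent [1], [2]. They are continuous and need not return a nearest point. The guarantees in [1] require instead that $x-Px$ make a non-acute angle with $z-Px$ for all $z\in\mathcal S$ *near* $Px$.

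The third kind seems to combine continuity, a non-convex prior, and locally optimal fixed points. We examine whether these three properties are compatible, exactly or approximately.

### A. Contribution

- We show that a continuous projector satisfying the local condition is the orthogonal projector onto a convex set (Theorem 1).
- We give a dimension-free quantitative version for Lipschitz projectors (Theorem 2).
- Our main result shows that the Lipschitz bound cannot be dropped. With any positive tolerance, the approximable priors are exactly the connected ones (Theorem 3). For an explicit non-convex prior, the tolerance can decay like $1/N$ (Theorem 4).

### B. Roadmap for the Paper

Section II sets up the problem and states the convexity results. Section III states the main theorems, and Section IV presents the construction behind them. All proofs are in the Appendix.

### C. Related and Prior Work

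By the theorem of Bunt [3] and Motzkin [4], a closed subset of $\mathbb R^N$ with unique nearest points is convex. Asplund [5] and Vlasov [6] treat continuous nearest-point maps in infinite dimensions, and continuous selections of almost-nearest points are studied in [7], [8]. These works compare $Px$ with all of $\mathcal S$, whereas our hypothesis involves only an arbitrarily small neighborhood of $Px$. The closest local-to-global statement that we know is Ball's theorem [9] (see also [10]): a $C^1$ function on a convex domain with a locally injective gradient and one locally supporting hyperplane is strictly convex.

Theorems 1 and 2 belong to this tradition. Their ascent argument is adapted from Vlasov [6], and the conclusion of Theorem 2 is a form of Michael's paraconvexity [11].

In inverse problems, Liu and Barber [12] show that continuous maps into the sparse vectors fail their global relative-concavity criterion. Gribonval and Nikolova [13] characterize exact proximity operators. Traonmilin, Aujol, and Guennec [14] analyze PGD under a restricted Lipschitz condition, which is again global.

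We know of no earlier result like Theorems 3 and 4. Corrugations at separated scales go back to Nash [15] and Gromov [16]. The additional difficulty here is that the corrugated surface must carry a single continuous projector that is almost normal at all distances.

## II. Theoretical Framework

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B_r(x)$ for the closed ball, and $\angle(u,v)$ for the angle between two vectors. A *projector* onto $\mathcal S\subset\mathbb R^N$ is a map $P:\mathbb R^N\to\mathcal S$ that fixes every point of $\mathcal S$. If $P$ is continuous, then $\mathcal S$ is closed and connected.

We say that $P$ has *tolerance* $\sigma\ge0$ if, for every $x$, there is $\varepsilon>0$ such that
$$
\langle z-Px,\,x-Px\rangle\le\sigma\,\|z-Px\|\,\|x-Px\|,\qquad\forall z\in\mathcal S\cap\mathcal B_\varepsilon(Px).\tag{1}
$$
Tolerance $0$ is the local condition of [1, Prop. 1], with $\varepsilon$ allowed to depend on $x$.

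### B. Projected Gradient Descent

To minimize $E(x)=\frac12\|Hx-y\|^2$ over $\mathcal S$, PGD iterates $G_\gamma(x)=P(x-\gamma\nabla E(x))$ with a step size $\gamma>0$. The tolerance measures how far its fixed points can be from stationarity.

**Proposition 1.** *If $P$ has tolerance $\sigma$, then, for every $y$, every fixed point $p$ of $G_\gamma$ satisfies*
$$
\langle\nabla E(p),z-p\rangle\ge-\sigma\|\nabla E(p)\|\,\|z-p\|\quad\text{for all }z\in\mathcal S\text{ near }p.
$$
*The converse holds when $H$ is injective.*

### C. Convexity of the Range

**Theorem 1.** *Let $P$ be a continuous projector onto $\mathcal S$. Suppose that $P$ has tolerance $0$ or, more generally, that each $Px$ is a local minimizer of $\|x-\cdot\|$ on $\mathcal S$. Then $\mathcal S$ is convex and $P$ is the orthogonal projector.*

Theorems 1, 2, and 3(iii) of [1] all assume continuity and tolerance $0$. They therefore apply only to convex priors, and the local minimizers that they provide are global.

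**Theorem 2.** *Let $P$ be a continuous projector onto $\mathcal S$ with tolerance $\sigma$. Let $x_0$ lie in the convex hull of $\mathcal S\cap\mathcal B_R(x_0)$, and let $t>0$. If $P$ is $L$-Lipschitz on $\mathcal B_{2t+R}(x_0)$, then, with $\kappa=\sigma L$,*
$$
\|x-Px\|\le(1+\kappa)\operatorname{dist}(x,\mathcal S),\qquad\forall x\in\mathcal B_t(x_0),\tag{2}
$$
$$
\operatorname{dist}(x_0,\mathcal S)\le(1+\kappa)\sqrt{t^2+R^2}-(1-\kappa)t.\tag{3}
$$
*If $P$ is $L$-Lipschitz on $\mathbb R^N$, then $\operatorname{dist}(x_0,\mathcal S)\le2\sqrt{\sigma L}\,R$.*

In particular, replacing the condition of [1] by another sufficient condition for local optimality would not help.

**Corollary 1.** *Fix an injective $H$ and $\gamma>0$, and let $P$ be a locally Lipschitz projector onto $\mathcal S$. If, for every $y$, all fixed points of $G_\gamma$ are local minimizers of $E$ on $\mathcal S$, then $\mathcal S$ is convex and $P$ is the orthogonal projector.*

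## III. Relaxation with Arbitrary Connected Priors

Theorem 1 uses no modulus of continuity, so one might expect a version of Theorem 2 that depends on $\sigma$ alone. There is none.

**Theorem 3.** *For a nonempty compact set $\mathcal K\subset\mathbb R^m$, the following statements are equivalent:*

1. *$\mathcal K$ is connected.*
2. *For all $\sigma,\eta>0$, there are an integer $k$ and a locally Lipschitz projector on $\mathbb R^{m+1+k}$ with tolerance $\sigma$ whose range is within Hausdorff distance $\eta$ of $\mathcal K\times\{0\}\times\mathbb R^k$.*

*The range can be chosen to be a closed domain with $C^\infty$ boundary.*

If statement 2 is required with $\sigma=0$, or with a global Lipschitz constant independent of $\sigma$ and $\eta$, then Theorems 1 and 2 show that "connected" must be replaced by "convex."

For a simple prior, the dependence on the dimension is explicit.

**Theorem 4.** *For every $N\ge7$ and $\eta>0$, there is a locally Lipschitz projector on $\mathbb R^N$ with tolerance $3/N$ whose range is within Hausdorff distance $\eta$ of $\{x:x_2\le\frac12\sin x_1\}$.*

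For $512\times512$ images, this tolerance is about $10^{-5}$. The flexibility has a cost: a small tolerance gives no control on the quality of a fixed point.

**Corollary 2.** *For all $\sigma,\eta\in(0,1)$, there are a locally Lipschitz projector $P$ onto a set $\mathcal S$, with tolerance $\sigma$, and a point $y$ such that*
$$
\operatorname{dist}(y,\mathcal S)\le\eta\qquad\text{and}\qquad\|y-Py\|\ge2-\eta.
$$

For $H=I$ and $\gamma=1$, PGD reaches $Py$ in one step. This point is stationary up to the tolerance $\sigma$, yet its residual exceeds the optimal one by an arbitrarily large factor.

## IV. Constructing the Projector

### A. Fans of Oblique Projectors

A *periodic solid* is a closed domain with smooth boundary that is invariant under a discrete group of translations, modulo which its boundary is compact. A function is *periodic* if it is invariant under that group.

Let $\mathcal S_0\subset\mathbb R^D$ be a periodic solid with boundary $\mathcal M_0$ and outward unit normal $n$. Let $\tau:\mathcal M_0\to\mathbb R$ be a smooth function without critical points that changes by an integer under each period. Put $e=\nabla\tau/\|\nabla\tau\|$. This unit tangent field is the direction in which we corrugate.

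A *fan* is a smooth periodic field of unit vectors $\nu(p,s)$, with $p\in\mathcal M_0$ and $s\in[-1,1]^J$, that has two properties:

- $\langle\nu,n\rangle>0$.
- For each $s$, the map $(p,\lambda)\mapsto p+\lambda\nu(p,s)$ is a bijection from $\mathcal M_0\times[0,\infty)$ onto the closure of $\mathbb R^D\setminus\mathcal S_0$. Its inverse is smooth jointly with $s$.

Each $s$ thus defines an oblique projector onto $\mathcal S_0$. We define $\beta(p,s)\in(-\pi/2,\pi/2)$ by $\tan\beta=\langle\nu,e\rangle/\langle\nu,n\rangle$, and we put $\bar\beta=\max|\beta|$.

**Proposition 2.** *Suppose that a fan satisfies the following conditions.*

- **(H1)** *The angle between $\nu$ and the plane spanned by $n$ and $e$ is at most $\alpha<\pi/2$.*
- **(H2)** *For every $p$, the function $\beta(p,\cdot)$ takes both positive and negative values.*
- **(H3)** *Changing one entry of $s$ turns $\nu$ by at most $\mu$ and changes $\beta$ by at most $\mu$, where $\bar\beta+\mu<\pi/2$.*

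*Then, for all $\sigma>\alpha+\mu$ and $\eta>0$, there is a locally Lipschitz projector on $\mathbb R^{D+J}$ with tolerance $\sigma$ whose range is a periodic solid within Hausdorff distance $\eta$ of $\mathcal S_0\times\mathbb R^J$.*

The obliqueness $\bar\beta$, which may be close to a right angle, does not appear in the final tolerance. Moreover, $\mu$ can be made small by replacing each parameter with an average of many parameters.

### B. Sequential Corrugation Strategy

We outline the idea here; the proof is in Appendix C. The parameters are eliminated one at a time. For each, we add a coordinate $\xi$ and let the projector read the parameter from its input as $\cos(2\pi\xi/r)$, where $r$ is tiny. We also corrugate the boundary so that a shift of size $O(r)$ in $\xi$ selects the matching tilt of the normal.

For inputs far from the boundary, this shift is negligible, so the new stage adds almost no error. For inputs close to it, the match may fail, which costs an angle $\mu$. However, all earlier stages are exact there. The errors of the $J$ stages therefore do not accumulate.

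## V. Conclusion

For continuous projectors, the local condition of [1] forces convexity, while an arbitrarily small relaxation of it admits every connected shape. A nearly orthogonal projector that represents a markedly non-convex prior must have a Lipschitz constant of order at least $1/\sigma$.

Our examples have unbounded ranges and are only locally Lipschitz. We do not claim that a given architecture or training scheme produces them. We leave open whether the dimension must grow as $\sigma\to0$, and whether a Lipschitz constant polynomial in $1/\sigma$ suffices.

## Appendix

### A. Proofs of the Results of Section II

*Proof of Proposition 1.* If $p$ is a fixed point, apply (1) to $x=p-\gamma\nabla E(p)$. Conversely, let $x$ be arbitrary and put $p=Px$. Since $H^{\mathsf T}$ is onto, some $y$ satisfies $x-p=\gamma H^{\mathsf T}(y-Hp)$. Then $p$ is a fixed point, and the assumed inequality is (1). ∎

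Put $d(x)=\|x-Px\|$ and, outside $\mathcal S$, put $u(x)=(x-Px)/d(x)$.

**Lemma 1.** *Let $P$ be a continuous projector, let $x_0,R,t$ be as in Theorem 2, and put $\mathcal B=\mathcal B_{2t+R}(x_0)$. If $d$ is Lipschitz on $\mathcal B$ and $\|\nabla d-u\|\le\kappa$ almost everywhere in $\mathcal B\setminus\mathcal S$, then (2) and (3) hold.*

*Proof.* Write $x_0=\sum_i\lambda_iz_i$ as a convex combination of points of $\mathcal S\cap\mathcal B_R(x_0)$. For $x\in\mathcal B_t(x_0)$,
$$
\operatorname{dist}(x,\mathcal S)^2\le\sum_i\lambda_i\|x-z_i\|^2\le t^2+R^2.\tag{4}
$$
Hence the nearest points to $x$ lie in $\mathcal B$. Since $\nabla d=0$ almost everywhere on $\mathcal S\cap\mathcal B$, the function $d$ is $(1+\kappa)$-Lipschitz on $\mathcal B$. It vanishes on $\mathcal S$, which gives (2).

Inequality (3) is trivial if $\kappa\ge1$ or $x_0\in\mathcal S$. Otherwise, take $0<c<c'<1-\kappa$, and let $x$ maximize $d(x)-c\|x-x_0\|$ over $\mathcal B_t(x_0)$. Then $d(x)\ge d(x_0)>0$.

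Suppose that $x$ is an interior point. By continuity of $u$, we have $\langle\nabla d,u(x)\rangle\ge c'$ almost everywhere near $x$. Thus $d(x+su(x))\ge d(x)+c's$ for small $s>0$, which contradicts maximality. So $\|x-x_0\|=t$, and (2) and (4) give
$$
d(x_0)+ct\le d(x)\le(1+\kappa)\sqrt{t^2+R^2}.
$$
Let $c\to1-\kappa$. ∎

*Proof of Theorem 1.* Expanding $\|x-z\|^2$ shows that tolerance $0$ makes $Px$ a local minimizer. Let $g=d^2/2$. For small $h$, the point $p'=P(x+h)$ is close to $Px$, so $\|x-p'\|\ge d(x)$. Therefore,
$$
g(x+h)=\tfrac12\|x-p'\|^2+\langle x-p',h\rangle+\tfrac12\|h\|^2\ge g(x)+\langle x-Px,h\rangle-o(\|h\|).
$$
For arbitrary $x$ and $h$, it follows that the continuous function
$$
s\mapsto g(x+sh)-\int_0^s\langle(\mathrm{Id}-P)(x+s'h),h\rangle\,ds'
$$
has a nonnegative lower right Dini derivative everywhere. It is thus nondecreasing. Reversing the direction shows that it is constant.

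Hence $g$ is $C^1$ with $\nabla g=\mathrm{Id}-P$, and $\nabla d=u$ outside $\mathcal S$. Since $d$ is continuous and vanishes on $\mathcal S$, it is $1$-Lipschitz. Apply Lemma 1 with $\kappa=0$ and let $t\to\infty$. By (3), $\mathcal S$ is convex, and by (2), $Px$ is the nearest point. ∎

*Proof of Theorem 2.* By Rademacher's theorem, $P$ is differentiable at almost every $x\in\mathcal B\setminus\mathcal S$. At such a point, take $z=P(x+sh)$ in (1) and let $s\downarrow0$. This gives $\langle DP(x)h,u(x)\rangle\le\sigma L\|h\|$ for all $h$. Since $\nabla d=u-DP^{\mathsf T}u$, Lemma 1 applies.

For the last assertion, take $t=(1-\kappa)R/(2\sqrt\kappa)$ if $0<\kappa<1$, and let $t\to\infty$ if $\kappa=0$. The cases $\kappa\ge1$ and $R=0$ are trivial. ∎

*Proof of Corollary 1.* Given $x$, choose $p$ and $y$ as in the proof of Proposition 1. Local minimality gives $\langle x-p,z-p\rangle\le\frac\gamma2\|H(z-p)\|^2$ for $z\in\mathcal S$ near $p$. Thus $P$ has tolerance $\sigma$ for every $\sigma>0$. In (2) and (3), let $\sigma\to0$ and then $t\to\infty$. ∎

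### B. A Corrugation Lemma

**Lemma 2.** *Let $\mathcal M$ be the boundary of a periodic solid, and let $\tau:\mathcal M\to\mathbb R$ be smooth and change by an integer under each period. Let $g:\mathcal M\times[-1,1]\to\mathbb R$ be continuous and periodic, and suppose that $g(q,\cdot)$ has a zero for every $q$. Fix $\delta>0$.*

*For all sufficiently small $r>0$, there are smooth functions $h,\vartheta$ on $\mathcal M\times\mathbb R$, periodic in $q$, such that*
$$
h(q,\xi+r)=h(q,\xi),\qquad\vartheta(q,\xi+r)=\vartheta(q,\xi)+1,\qquad\partial_\xi\vartheta>0,
$$
$$
|h|\le r,\qquad|r\vartheta-\xi|\le2r,\qquad\|\nabla h-g(q,\cos2\pi\vartheta)\nabla\tau\|\le\delta.
$$
*The gradients are taken on $\mathcal M\times\mathbb R$.*

*Proof.* Fix $\zeta>0$ with $4\zeta\max\|\nabla\tau\|<\delta$. For each $q$, a smooth positive $1$-periodic probability density $w$, concentrated near a zero of $\theta\mapsto g(q,\cos2\pi\theta)$, satisfies
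$$
\int_0^1|g(q,\cos2\pi\theta)|\,w(\theta)\,d\theta<\zeta.
$$
This inequality persists near $q$. A partition of unity on the compact quotient of $\mathcal M$ gives a smooth periodic family $w(q,\theta)$ of such densities.

Let $\Theta(q,\cdot)$ be the inverse of $\theta\mapsto\int_0^\theta w(q,\theta')\,d\theta'$. Then $\partial_v\Theta>0$, $\Theta(q,v+1)=\Theta(q,v)+1$, and $|\Theta(q,v)-v|\le1$. Choose a smooth function $\tilde g(q,v)$, periodic in $q$ and $1$-periodic in $v$, within $\zeta$ of $g(q,\cos2\pi\Theta(q,v))$. A change of variables gives $|\int_0^1\tilde g(q,v)\,dv|\le2\zeta$.

The triangle wave $t\mapsto2\operatorname{dist}(t,\mathbb Z)$ preserves Lebesgue measure on $[0,1]$. Hence, for a sufficiently fine mollification $\psi:\mathbb R\to[0,1]$ of it, the function
$$
\bar g(q,v)=\int_0^1\tilde g(q,v+\psi(t))\,dt
$$
satisfies $|\bar g|\le3\zeta$ everywhere. The primitive
$$
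F(q,v,t)=\int_0^t\big[\tilde g(q,v+\psi(t'))-\bar g(q,v)\big]\,dt'
$$
is smooth, periodic in all three variables, and independent of $r$. With the integer $\omega=\lceil r^{-2}\rceil$, put
$$
h=\omega^{-1}F\big(q,\xi/r,\omega\tau(q)\big),\qquad\vartheta=\Theta\big(q,\xi/r+\psi(\omega\tau(q))\big).
$$
Then $h=O(r^2)$ and
$$
\nabla h=\big[\tilde g\big(q,\xi/r+\psi(\omega\tau)\big)-\bar g(q,\xi/r)\big]\nabla\tau+O(r).
$$
The bracket is within $4\zeta$ of $g(q,\cos2\pi\vartheta)$. All the claims follow for small $r$. ∎

### C. Proof of Proposition 2

We use the tubular-neighborhood theorem in the following form. Let $v$ be a smooth periodic field on the boundary $\mathcal M$ of a periodic solid. Suppose that it depends smoothly on a parameter in a cube and has positive inner product with the outward normal. Then there is $c>0$ such that the following hold for all small $\lambda_0>0$, uniformly in the parameter.

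- The map $(q,\lambda)\mapsto q+\lambda v(q)$ embeds $\mathcal M\times[-\lambda_0,\lambda_0]$, with an inverse that is smooth jointly with the parameter.
- Its image, called the *collar*, contains the $c\lambda_0$-neighborhood of $\mathcal M$.
- The point $q+\lambda v(q)$ is at distance at least $c|\lambda|$ from $\mathcal M$, and it lies in the solid if and only if $\lambda\le0$.

Vectors are padded with zeros whenever coordinates are added.

**Step 1: Intermediate angles.** For $0\le j\le J$, let $\beta_j^+(p,s_1,\dots,s_j)$ and $\beta_j^-(p,s_1,\dots,s_j)$ be the maximum and minimum of $\beta(p,s)$ over the remaining entries of $s$. By (H2), $\beta_0^-<0<\beta_0^+$. Define the continuous functions
$$
\beta_j=\frac{\beta_0^+\beta_j^--\beta_0^-\beta_j^+}{\beta_0^+-\beta_0^-}.
$$
Each $\beta_j$ is a convex combination of $\beta_j^-$ and $\beta_j^+$, with weights that depend only on $p$. These functions have three properties.

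(a) $\beta_0=0$ and $\beta_J=\beta$.

(b) $|\beta-\beta_j|\le\bar\beta$. Indeed, $\beta_j^+-\beta_j^-\le\beta_0^+-\beta_0^-$ gives $\beta_j^+-\beta_j\le\beta_0^+$ and $\beta_j-\beta_j^-\le-\beta_0^-$.

(c) For fixed $p,s_1,\dots,s_j$, the difference $\beta_{j+1}-\beta_j$ vanishes for some $s_{j+1}$. Indeed, we always have $\beta_{j+1}^+\le\beta_j^+$ and $\beta_{j+1}^-\ge\beta_j^-$. A value of $s_{j+1}$ that attains the first equality makes the difference nonnegative, and one that attains the second makes it nonpositive.

Put $n_j=\cos\beta_j\,n+\sin\beta_j\,e$. If $s$ and $s'$ differ in at most one entry, then (H1), (H3), and (b) give
$$
\langle\nu(p,s),n_j(p,s'_1,\dots,s'_j)\rangle\ge c_0:=\cos\alpha\,\cos(\bar\beta+\mu)>0.\tag{5}
$$

**Step 2: The induction statement.** Let $\mathcal M_j=\mathcal M_0\times\mathbb R^j$. For $q\in\mathcal M_j$, write $p$ for its component in $\mathcal M_0$. A small smooth function $f_j$ on $\mathcal M_j$ defines the embedding
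$$
X_j(q)=q+f_j(q)n(p).
$$
Let $\mathcal S_j$ be the solid obtained from $\mathcal S_0\times\mathbb R^j$ by moving its boundary to $X_j(\mathcal M_j)$. Let $\mathcal E_j$ be the closure of its complement.

A *stage $j$ of accuracy $\delta$* consists of such a function $f_j$, a smooth map $s^j:\mathcal M_j\to[-1,1]^j$, and a locally Lipschitz map $\pi_j:\mathcal E_j\times[-1,1]^{J-j}\to\mathcal M_j$. The maps $f_j$ and $s^j$ must be periodic in $p$ and in each added coordinate. With $\nu_j(q,a)=\nu(p,(s^j(q),a))$, we require three properties.

- **(I1)** $|f_j|\le\delta$ and $\|\nabla f_j(q)+\tan\beta_j(p,s^j(q))\,e(p)\|\le\delta$.
- **(I2)** If $x\notin\mathcal S_j$ and $q=\pi_j(x,a)$, then $\angle(x-X_j(q),\nu_j(q,a))\le\mu+\delta$.
- **(I3)** For some $\lambda_0>0$, we have $\pi_j(X_j(q)+\lambda\nu_j(q,a),a)=q$ for all $q$, $a$, and $0\le\lambda\le\lambda_0$.

Near its boundary, $\mathcal S_j$ is the set where the signed distance to $\mathcal M_j$ is at most the value of $f_j$ at the nearest point of $\mathcal M_j$. By (I1), the gradient of the difference of these two functions is $n+\tan\beta_j\,e+O(\delta)$ on $\partial\mathcal S_j$. Thus there are $C,\delta_0>0$, depending only on $\mathcal S_0$ and the fan, such that
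$$
\angle\big(\text{outward normal of }\mathcal S_j\text{ at }X_j(q),\ n_j(p,s^j(q))\big)\le C\delta\qquad(\delta\le\delta_0).\tag{6}
$$
We take $C\delta_0\le c_0/2$. By (5), the field $\nu_j$ then points strictly outward.

The fan itself, with $f_0=0$, is a stage $0$ of every accuracy. We show that a stage $j<J$ of accuracy $\delta\le\delta_0/2$ yields a stage $j+1$ of accuracy $2\delta$.

**Step 3: The new solid.** By (c), Lemma 2 applies on $\mathcal M_j$ to
$$
g(q,s)=\frac{\tan\beta_j(p,s^j(q))-\tan\beta_{j+1}(p,s^j(q),s)}{\|\nabla\tau(p)\|}.
$$
Put
$$
f_{j+1}(q,\xi)=f_j(q)+h(q,\xi),\qquad s^{j+1}(q,\xi)=\big(s^j(q),\cos2\pi\vartheta(q,\xi)\big).
$$
For small $r$, (I1) holds with accuracy $2\delta$, and the boundary has moved by at most $r$. In Steps 4 and 5, the symbols $O(r)$ and $o(1)$ refer to $r\to0$ with stage $j$ fixed. They are uniform in all points and parameters.

**Step 4: Coordinates.** Decrease $\lambda_0$ in (I3) so that it is a collar width for $\nu_j$ on $\partial\mathcal S_j$. Given $(x,\xi)\in\mathcal E_{j+1}$ and $a'\in[-1,1]^{J-j-1}$, set
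$$
a=(\cos(2\pi\xi/r),a').
$$
If $x$ lies in the collar, define $(q,\lambda)$ by $x=X_j(q)+\lambda\nu_j(q,a)$. Otherwise, $x\in\mathcal E_j$ for small $r$, and we put $q=\pi_j(x,a)$ and $\lambda=\lambda_0$. By (I3), these definitions agree at the outer edge of the collar, and $(q,\lambda)$ is locally Lipschitz in $(x,\xi,a')$. Write $v=\nu_j(q,a)$.

Call a point $\hat q\in\mathcal M_{j+1}$ *nearby* if $\hat q=(q,\xi)+O(r)$. At such a point, the $\mathcal M_0$-component is $p+O(r)$, and the first $j$ entries of $s^{j+1}$ are $s^j(q)+O(r)$. Only the last entry is uncontrolled. Hence (H3), (5), and (6) give
$$
X_{j+1}(\hat q)=(X_j(q),\xi)+O(r),\qquad\angle\big(v,\nu_{j+1}(\hat q,a')\big)\le\mu+o(1),\tag{7}
$$
$$
\big\langle v,\ \text{outward unit normal of }\mathcal S_{j+1}\text{ at }X_{j+1}(\hat q)\big\rangle\ge c_0/2-o(1)>0.\tag{8}
$$

**Step 5: A map satisfying (I2).** We define two nearby points and interpolate between them.

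The first is $\hat q_1=(q,\xi_1)$, where $\xi_1$ solves $\vartheta(q,\xi_1)=\xi/r$. It depends smoothly on $(q,\xi)$, and $|\xi_1-\xi|\le2r$. By construction,
$$
\nu_{j+1}(\hat q_1,a')=v.\tag{9}
$$

For the second, consider the segment $(X_j(q),\xi)+tv$ with $|t|\le\lambda_0$. For small $r$, it starts inside $\mathcal S_{j+1}$ and ends outside. Any point $X_{j+1}(\hat q)$ on it is within $r$ of $\partial\mathcal S_j\times\mathbb R$. So $t=O(r)$ there, and $\hat q$ is nearby. By (8), every crossing of the boundary is transverse and outward, so there is exactly one. Denote it by $X_{j+1}(\hat q_0)$. By the implicit function theorem, $\hat q_0$ is smooth in $(q,\xi,a')$.

Let $\chi(\lambda)\in[0,1]$ be smooth, equal to $0$ for $\lambda\le\lambda_0/3$ and to $1$ for $\lambda\ge2\lambda_0/3$. Define $\hat q=\tilde\pi((x,\xi),a')$ as the nearest point of $\mathcal M_{j+1}$ to $(1-\chi)\hat q_0+\chi\hat q_1$. For small $r$, the map $\tilde\pi$ is well defined and locally Lipschitz, and $\hat q$ is nearby.

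For $(x,\xi)\notin\mathcal S_{j+1}$, we bound the angle between $\Delta=(x,\xi)-X_{j+1}(\hat q)$ and $\nu_{j+1}(\hat q,a')$.

- If $\chi=0$, then $\Delta$ is a positive multiple of $v$. By (7), the angle is at most $\mu+o(1)$.
- If $0<\chi<1$, then $\Delta=\lambda v+O(r)$ with $\lambda\ge\lambda_0/3$. The angle is again at most $\mu+o(1)$.
- If $\chi=1$, then $\Delta=x-X_j(q)+O(r)$, and $\|x-X_j(q)\|\ge2c\lambda_0/3$. By (9) and (I2) for stage $j$, the angle is at most $\mu+\delta+o(1)$.

We now fix $r$ so small that all the $o(1)$ terms are below $\delta$. Then $\tilde\pi$ satisfies (I2) with accuracy $2\delta$.

**Step 6: Restoring (I3).** For $\hat q\in\mathcal M_{j+1}$, let $\tilde\nu(\hat q,a')$ be the vector $v$ that Step 4 assigns to the point $X_{j+1}(\hat q)$. This field is smooth and periodic. By (7) and (8), it points strictly outward and makes an angle at most $\mu+\delta$ with $\nu_{j+1}$. Moving a short distance along $\tilde\nu$ changes neither $q$ nor $\xi$. So, near the boundary, $\tilde\pi$ is the collar projection along $\tilde\nu$.

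For $\theta\in[0,1]$, let $\Pi_\theta$ be the collar projection, with values in $\mathcal M_{j+1}$, along the outward field $(1-\theta)\nu_{j+1}+\theta\tilde\nu$. Choose $d_0>0$ so that, on the points of $\mathcal E_{j+1}$ within $2d_0$ of the boundary, all the $\Pi_\theta$ are defined and $\Pi_1=\tilde\pi$. For such a point $z$, set
$$
\pi_{j+1}(z,a')=\Pi_{\theta(z)}(z,a'),\qquad\theta(z)=\max\{0,\operatorname{dist}(z,\mathcal S_{j+1})/d_0-1\}.
$$
Elsewhere, set $\pi_{j+1}=\tilde\pi$.

This map is locally Lipschitz and satisfies (I3). It also satisfies (I2), because each interpolated field makes an angle at most $\mu+\delta$ with $\nu_{j+1}$. This completes the induction.

**Step 7: The projector.** Since $J$ is fixed, there is a stage $J$ of arbitrarily small accuracy $\delta$. It has no parameter left. Define $P$ as the identity on $\mathcal S_J$ and as $X_J\circ\pi_J$ on $\mathcal E_J$. By (I3), this is a locally Lipschitz projector. Its range is within $\delta$ of $\mathcal S_0\times\mathbb R^J$.

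Since $\beta_J=\beta$, (H1) gives $\angle(\nu,n_J)\le\alpha$. By (I2) and (6), for $x\notin\mathcal S_J$, the vector $x-Px$ makes an angle at most
$$
\phi=\alpha+\mu+(1+C)\delta
$$
with the outward normal at $Px$. As $z\to Px$ within $\mathcal S_J$, the angle between $z-Px$ and that normal is at least $\pi/2-o(1)$. Hence $\cos\angle(z-Px,x-Px)\le\phi+o(1)$. Choosing $\delta\le\eta$ such that $\phi<\sigma$ proves (1). ∎

### D. Proof of Theorem 3

The range of a continuous projector is connected. If $\mathcal K$ is disconnected, it splits into two compact sets at positive distance, so statement 2 fails for small $\eta$.

Now let $\mathcal K$ be connected. Its open $\eta$-neighborhood is path-connected. Hence there is a smooth $1$-periodic curve $z_0:\mathbb R\to\mathbb R^m$ whose image is within Hausdorff distance $\eta$ of $\mathcal K$. Let $u,v$ be the last two coordinate vectors of $\mathbb R^{m+2}$, and put
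$$
z(t)=z_0(t)+\eta t\,v.
$$
This curve is smoothly embedded, invariant under translation by $\eta v$, and contained in $u^\perp$. For small $\rho\le\eta$, the tube
$$
\mathcal S_0=\{z(t)+\rho w:\ w\perp z'(t),\ \|w\|\le1\}
$$
is a periodic solid within Hausdorff distance $3\eta$ of $\mathcal K\times\{0\}\times\mathbb R$. At the boundary point $z(t)+\rho n$, the outward normal is $n$. We take $\tau=t$, so that $e=z'/\|z'\|$.

**The fan.** Put $\varphi_0=\min(\sigma,1)/4$, and consider parameters $|\varphi|\le\varphi_0$ and $|b|\le2/\varphi_0$. Let
$$
\ell=v+bu,\qquad o(t)=z(t)+\rho\varphi u.
$$
Since $\langle\ell,o(t)\rangle=\eta t+\rho\varphi b$, the hyperplanes $o(t)+\ell^\perp$ partition the space. In each of them, consider the rays issuing from $o(t)$, which is an interior point of the tube.

Suppose that such a ray contains a point $x=z(t')+\rho w$ of the tube. Taking the inner product with $\ell$ gives $\eta(t'-t)=-\rho\langle\ell,w-\varphi u\rangle$. Taylor's formula then yields
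$$
\frac{x-o(t)}{\rho}=w-\varphi u-\frac{\langle\ell,w-\varphi u\rangle}{\eta}\,z'(t')+O(\rho),\tag{10}
$$
uniformly in $t$, $w$, $\varphi$, and $b$. In particular, every ray eventually leaves the tube.

At a boundary point, $w=n$, and the inner product of (10) with $n$ is at least $1-\varphi_0-O(\rho)$. This is positive for small $\rho$. Thus every ray crosses the boundary exactly once, transversally.

Let $\nu$ be the direction of the ray through a given boundary point. For an exterior point, the value of $t$ and the direction of its ray are smooth functions of the point and of $(\varphi,b)$. By transversality, so is the crossing point. Hence $\nu$ is a fan with parameters $(\varphi,b)$.

**Condition (H1).** The component of (10) orthogonal to $n$ and $e$ has norm at most $\varphi_0+O(\rho)$. For small $\rho$, we can therefore take $\alpha=2\varphi_0\le\sigma/2$.

**Condition (H2).** Since $n$ and $u$ are orthogonal to $e$, the component of (10) along $e$ is
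$$
-\frac{\|z'\|}{\eta}\Big[\langle v,n\rangle+b\big(\langle u,n\rangle-\varphi\big)\Big]+O(\rho).
$$
Choose $\varphi=\pm\varphi_0$ so that $|\langle u,n\rangle-\varphi|\ge\varphi_0$. One of the two choices $b=\pm2/\varphi_0$ makes the bracket at least $1$, and the other makes it at most $-1$. Since $\|z'\|\ge\eta$, both signs of $\beta$ occur for small $\rho$. We now fix $\rho$.

**Condition (H3).** For even $J$, substitute
$$
\varphi=\frac{2\varphi_0}{J}\sum_{j\le J/2}s_j,\qquad b=\frac{4}{\varphi_0J}\sum_{j>J/2}s_j.
$$
This leaves (H1), (H2), and $\bar\beta<\pi/2$ unchanged. Since $\nu$ and $\beta$ are uniformly Lipschitz in $(\varphi,b)$, we can take $\mu=O(1/J)$. For large $J$, (H3) holds with $\mu<\sigma/2$.

Proposition 2 now gives a projector with tolerance $\sigma$ whose range is within $4\eta$ of $\mathcal K\times\{0\}\times\mathbb R^{1+J}$. Since $\eta$ is arbitrary, the theorem follows. ∎

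### E. Proof of Theorem 4

Take $\mathcal S_0=\{x\in\mathbb R^2:x_2\le\frac12\sin x_1\}$, $\tau=x_1/(2\pi)$, and $J=N-2\ge5$. Let
$$
\nu=(\sin a,\cos a),\qquad a=\frac{\pi}{4J}\sum_{j=1}^Js_j.
$$
The derivative of $x_2-\frac12\sin x_1$ along $\nu$ is at least $\cos a-\frac12|\sin a|>0$, so $\nu$ is a fan.

Condition (H1) holds with $\alpha=0$. We have $\beta=a+\arctan(\frac12\cos x_1)$, which gives (H2). Condition (H3) holds with $\mu=\pi/(2J)$, because $\pi/4+\arctan\frac12+\pi/10<\pi/2$. Finally, $\pi/(2(N-2))<3/N$, so Proposition 2 applies with $\sigma=3/N$. ∎

### F. Proof of Corollary 2

Apply Theorem 3 to the unit circle of $\mathbb R^2$. For $x$ in the unit disk, let $Q(x)$ consist of the first two coordinates of $P(x,0)$. Then $\|Q(x)\|\ge1-\eta$.

By Brouwer's theorem, $-Q/\|Q\|$ has a fixed point $x$, which lies on the circle. The point $y=(x,0)$ is within $\eta$ of $\mathcal S$, while
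$$
\|y-Py\|\ge\|x-Q(x)\|=1+\|Q(x)\|\ge2-\eta.\qquad∎
$$
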